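\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tj}[6]{\begin{pmatrix}#1&#2&#3\\#4&#5&#6\end{pmatrix}}

\title{\textbf{Joint Recovery of Structure and Viewing Distribution\\ in Cryo-EM via Second Moments}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In cryo-electron microscopy, a three-dimensional structure is learned from noisy projections taken at unknown rotations. Uniform viewing directions force the use of third moments, and hence of order $\sigma^6$ images at noise level $\sigma$. It has been an open problem whether second moments suffice when the viewing distribution is non-uniform and unknown. We prove that they do. For every band limit $L\ge7$ and at least $8L$ radial shells, the first two moments of a single dataset determine a generic structure and the observable part of a generic viewing distribution, up to rotation, reflection and one unavoidable contrast flip. The number of shells is optimal up to a constant factor. We also give polynomial-time algorithms that invert the moments, with $O(L)$ shells if the viewing density has bounded degree and with $O(L^2)$ shells in general.
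\end{abstract}

\section{Introduction}
\label{sec:intro}

When every sample of a signal is transformed by its own latent group element and then buried in noise, the number of samples needed to learn the signal is governed by the lowest moment that identifies it. If that moment has order $d$, the sample size scales as $\sigma^{2d}$ in the noise level $\sigma$~\cite{abbe2018,bandeira2023}. This is the orbit recovery problem, in which learning a mixture by the method of moments meets invariant theory~\cite{moitra2019,liu2021}. The order $d$ depends on the law of the latent elements. In~\cite{abbe2019}, the authors showed that for cyclic shifts it drops from three to two when the law is aperiodic. In~\cite{bendory2026}, the authors obtained second-moment recovery for rotations of a three-dimensional function that is observed in full.

The main application is single-particle cryo-electron microscopy (cryo-EM), where each rotated copy of a molecule is seen only through a tomographic projection. Kam~\cite{kam1980} observed that under uniform viewing directions the second moment leaves one unknown orthogonal matrix for each spherical harmonic degree. Third moments remove this ambiguity for generic structures, locally~\cite{fan2024} and, under a condition on the shells, globally~\cite{balanov2026}. Real molecules have preferred orientations, however, so their viewing distribution is non-uniform and unknown.

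In this work, we ask whether that non-uniformity makes the second moment sufficient. The question was raised by Sharon, Kileel, Khoo, Landa and Singer~\cite{sharon2020}. They gave an efficient algorithm for a \emph{known} pose distribution that is non-uniform also in the in-plane angle. For unknown distributions they checked finiteness of the solution set computationally in small cases and used non-convex optimization; see~\cite{hoskins2024} for a scalable moment-matching method. Kileel, Mickelin, Singer and Xu~\cite{kileel2025} proved generic uniqueness from the second moments of \emph{two} datasets, one of which must be uniform. Second-moment recovery in the presence of the projection is listed as a major open question in~\cite{bendory2026}.

The difficulty is that the second moment is a known linear function of the viewing distribution, seen through an unknown change of basis given by the structure. Either unknown is easy to find from the other, and the uniform dataset in~\cite{kileel2025} serves to reduce the change of basis to orthogonal blocks. We use instead the \emph{consistency} between in-plane frequencies. Each frequency gives its own matrix, and all these matrices must come from one distribution and one change of basis. The seven highest frequencies already force both, in the degrees that they involve.

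\subsection{Our contributions}
For a structure with $S$ shells and band limit $L\ge7$, we prove the following.
(1) If $S\ge8L$, two moments generically determine the structure up to $\OO(3)$ and a contrast flip (Theorem~\ref{thm:unique}). The in-plane angle may be uniform, as it is in practice, and the viewing distribution need not be band-limited. For generic laws of the full pose the flip disappears (Corollary~\ref{cor:raw}).
(2) The moments can be inverted in polynomial time. If the viewing density has odd degree $P$ with $3\le P\le L/2-1$, linear algebra suffices once $S\ge2(P+1)L$ (Theorem~\ref{thm:low}). An unrestricted distribution is handled when $S\ge(L+1)(L+2)/2$ (Theorem~\ref{thm:general}).
(3) Recovery from two moments fails if $S\le L+1$, and it fails for every $S$ if the viewing density is antipodally symmetric (Proposition~\ref{prop:no}).

To our knowledge, these are the first uniqueness theorem and the first provable algorithms for second-moment cryo-EM from one dataset with an unknown viewing distribution and no prior on the structure. As in~\cite{sharon2020,kileel2025,balanov2026}, the statements concern generic instances. Running time counts operations on real numbers, and we do not bound condition numbers.

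\subsection{Organization}
Section~\ref{sec:model} defines the model and its symmetries. Section~\ref{sec:main} states the results and derives them from five lemmas. Section~\ref{sec:conclusion} lists open problems. Appendix~\ref{app:tech} collects facts about representations of $\SO(3)$, and Appendix~\ref{app:proofs} proves the lemmas.

\subsection{Notations}
Let $H_\ell$ be the space of real spherical harmonics of degree $\ell$, with a real basis that is orthonormal for the uniform probability measure. Functions are identified with coefficient vectors, and a rotation $R$ with the orthogonal matrix of $f\mapsto f\circ R^{-1}$. The complex harmonics $Y_{\ell a}\in H_\ell\otimes\C$ have \emph{weight} $a$, and $J$ is the operator $JY_{\ell a}=aY_{\ell a}$. For $m\le\ell$ of equal parity we put
\[
W_m^\ell=H_m\oplus H_{m+2}\oplus\cdots\oplus H_\ell ,
\]
and we write $W_m$ when $\ell\in\{L-1,L\}$. The affine space $\cP_P$ consists of the functions $\rho=1+\rho_1+\dots+\rho_P$ with $\rho_p\in H_p$.

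A property is \emph{generic} if it holds outside a proper real algebraic subset. A lower bound on the rank of a matrix that depends rationally on $\rho$ is generic as soon as it holds for one \emph{complex} $\rho$. We also use standard facts on semialgebraic sets~\cite{basu2006}: they have finitely many connected components, their dimension is additive along maps with fibers of constant dimension, and those of measure zero lie in proper algebraic subsets.

\section{Our probabilistic model and problem formulation}
\label{sec:model}

We use the spherical shell model of~\cite{bandeira2023}. By the Fourier slice theorem, a projection of the molecule reveals its Fourier transform on a central plane. We restrict the transform to $S$ concentric spheres and add its real and imaginary parts, which loses nothing because the molecule is real. A \emph{structure} is thus a map $F:\mathbb S^2\to\R^S$ whose coordinates lie in $H_0\oplus\dots\oplus H_L$. With $e_\theta=(\cos\theta,\sin\theta,0)$, we observe $n$ independent images
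\begin{equation}
y(\theta)=F(Re_\theta)+\sigma\xi(\theta),\qquad R\sim\mu ,
\label{eq:model}
\end{equation}
where $\mu$ is an unknown distribution on $\SO(3)$ and $\xi$ is standard Gaussian noise on the $\R^S$-valued trigonometric polynomials of degree at most $L$.

The \emph{viewing distribution} $\nu$ is the law of the normal $Re_z$, where $e_z=(0,0,1)$. Rotating each image by an independent uniform angle leaves $\nu$ unchanged and makes the in-plane angle uniform. Except in Corollary~\ref{cor:raw}, we assume that this has been done. Let $\rho\in\cP_{2L}$ be the harmonic expansion of $\nu$ up to degree $2L$. The functions $\rho$ that arise in this way form a compact convex set with $1$ in its interior.

\subsection{Problem formulation}
The in-plane Fourier coefficients of a slice are $\Pi_mf(R)=\frac1{2\pi}\int_0^{2\pi}f(Re_\theta)e^{-im\theta}\,d\theta$. By in-plane uniformity, the first two moments of the noiseless image reduce to
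\[
\bar F=\E\,\Pi_0F(R)\in\R^S,\qquad M_m=\E\big[\Pi_mF(R)\,\Pi_{-m}F(R)^\top\big],\quad |m|\le L .
\]
Let $A$ be the real $(L+1)^2\times S$ matrix whose columns are the coordinates of $F$. We write $A_\ell$ for its rows in $H_\ell$ and $A_{[m]}$ for its rows in $W_m$. Then
\begin{equation}
M_m=A^\top B_m(\rho)A,\qquad\text{where}\quad f^\top B_m(\rho)h=\int_{\SO(3)}\Pi_mf(R)\,\Pi_{-m}h(R)\,\rho(Re_z)\,dR .
\label{eq:moments}
\end{equation}
Harmonics of $\nu$ above degree $2L$ do not contribute, by Lemma~\ref{lem:blocks} below. The matrix $B_m(\rho)$ is linear in $\rho$ and satisfies $B_{-m}=B_m^\top$. It is Hermitian for real $\rho$, and positive semidefinite if $\rho$ comes from a distribution.

Our goal is to recover $(F,\rho)$ from $\bar F$ and $(M_m)$. Three operations preserve these data:
\begin{enumerate}
\item \emph{rotation}, $(F,\rho)\mapsto(F\circ R^{-1},\rho\circ R^{-1})$ for $R\in\SO(3)$;
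\item \emph{inversion}, $(F,\rho)\mapsto(F(-\,\cdot),\rho)$, which turns each image by the angle $\pi$;
\item the \emph{contrast flip}, $(F,\rho)\mapsto(2\bar F-F,\rho)$, which reflects each image about the mean image.
\end{enumerate}
The first two generate the usual $\OO(3)$ ambiguity. Two pairs related by these operations are called \emph{equivalent}. Inversion negates $A_\ell$ for odd $\ell$, and the flip negates it for all $\ell\ge1$. Hence the signs of $A_L$ and $A_{L-1}$ can be changed independently within an equivalence class.

\section{Recovery from two moments}
\label{sec:main}
Section~\ref{sec:unique} proves uniqueness. Sections~\ref{sec:low} and~\ref{sec:general} give algorithms for band-limited and for unrestricted viewing distributions. Section~\ref{sec:limits} treats sample complexity and the necessity of the assumptions.

\subsection{Uniqueness with an unknown viewing distribution}
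\label{sec:unique}

\begin{theorem}
\label{thm:unique}
Let $L\ge7$ and $S\ge8L$. For generic $A$ and generic $\rho\in\cP_{2L}$, every real pair $(A',\rho')$ with $\rho'\in\cP_{2L}$ and the same first two moments is equivalent to $(A,\rho)$.
\end{theorem}

Here and below genericity refers to the pair $(A,\rho)$. The competitor is arbitrary: it need not be generic, and $\rho'$ need not come from a distribution.

\subsubsection{The sketch of proof}
We state the lemmas and deduce the theorem from them. Their complete proofs are in Appendix~\ref{app:proofs}.

\paragraph{Step 1: Separate the in-plane frequency from the distribution.}
Each harmonic of $\rho$ enters $B_m$ through a polynomial in $m$ whose degree is that of the harmonic.

\begin{lemma}
\label{lem:blocks}
The matrix $B_m(\rho)$ vanishes outside $W_{|m|}\times W_{|m|}$. Let $\ell\ge k\ge|m|$ have equal parity and let $\tau\in H_p$. The $(\ell,k)$ block of $B_m(\tau)$ is zero unless $\ell-k\le p\le\ell+k$, in which case it equals
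\[
w_{km}\,\phi_{\ell kp}(m)\,T_{\ell k}(\tau).
\]
Here $w_{km}=w_{k,-m}>0$. The polynomial $\phi_{\ell kp}$ has degree exactly $p$, has the parity of $p$, and satisfies $\phi_{\ell kp}(k)=1$. The map $T_{\ell k}$ is linear, injective on $H_p$, and satisfies $T_{\ell k}(R\tau)=RT_{\ell k}(\tau)R^\top$.

Moreover $T_k:=T_{kk}$ is a bijection from $\bigoplus_{p\le2k}H_p\otimes\C$ onto the complex matrices on $H_k$, with $T_k(1)=I$ and $T_k(\tau)^\top=(-1)^pT_k(\tau)$.
\end{lemma}

In particular $B_m(1)$ is diagonal and positive on $W_{|m|}$. Hence, for generic $\rho$, the matrix $B_m(\rho)$ is invertible on every $W_{|m|}^\ell$.

\paragraph{Step 2: Propagate information between degrees.}
Solving for one degree at a time is known as frequency marching~\cite{bendory2018,liu2021}, and a top-down form is used in~\cite{sharon2020}. We need a step in each direction. The upward step recognizes a function from its correlations with functions of lower degree.

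\begin{lemma}
\label{lem:up}
Let $q\ge2$ be even, let $q+1\le k\le L-q$, and let $\rho$ be generic in $\cP_P$ with $P\ge q+1$. If $f\in W_{k-q}^{k+q}$ satisfies $f^\top B_m(\rho)h=0$ for all $h\in W_{k-q}^k$ and all $m$ with $k-q\le|m|\le k$, then $f=0$.
\end{lemma}

The downward step solves an equation that is quadratic in the new block. It succeeds because $A$ is real while $B_m(\rho)$ is not.

\begin{lemma}
\label{lem:down}
Let $1\le m\le L-2$ and let $\rho$ be generic in $\cP_P$ with $P\ge3$. Suppose that $A_{[m]}$ has full row rank, or that $S\ge4m+2$ and $A$ is generic. Then $A_m$ is the only real matrix consistent with $M_m$, $\rho$ and $A_{[m+2]}$, and it can be computed from them by linear algebra. The condition on $\rho$ involves only degrees up to $2m+2$.
\end{lemma}

\paragraph{Step 3: Determine the distribution locally.}
For $m\in I_k:=\{\pm k,\pm(k-2),\pm(k-4)\}$, restrict $B_m(\rho)/w_{km}$ to $W_{|m|}^k$, and let $\Sigma_m^k(\rho)$ be its Schur complement on $H_k$. It depends only on the harmonics of $\rho$ up to degree $2k$. For $\rho\in\cP_{2\ell}$ and invertible real matrices $G_k$ on $H_k$, set
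\[
\Phi(\rho,G_\ell,G_{\ell-1})=\big(G_k^\top\Sigma_m^k(\rho)G_k\big)_{k\in\{\ell,\ell-1\},\ m\in I_k}.
\]
This map is constant on the three-dimensional orbits $\{(R\rho,RG_\ell,RG_{\ell-1}):R\in\SO(3)\}$.

\begin{lemma}
\label{lem:rigid}
Let $\ell\ge5$ and let $\rho$ be generic in $\cP_{2\ell}$.
\begin{enumerate}
\item[(a)] Near any point $(\rho,G_\ell,G_{\ell-1})$, the fiber of $\Phi$ coincides with the orbit of that point.
\item[(b)] If $\Phi(\rho,G_\ell,G_{\ell-1})=\Phi(\rho,I,I)$, then $G_\ell$ and $G_{\ell-1}$ belong to $\{\pm I\}$.
\end{enumerate}
\end{lemma}

\paragraph{Step 4: Pass from finitely many solutions to one.}
Steps 2 and 3 reduce the change of basis to finitely many candidates, and they do so without using the two top harmonics of $\rho$. A candidate that survives for generic values of those harmonics must preserve the space $T_L(H_{2L})$. Only multiples of rotations do so. This argument gives the following.

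\begin{lemma}
\label{lem:core}
Let $L\ge7$ and let $\rho$ be generic in $\cP_{2L}$. Suppose that $A_{[L-6]}$ and $A_{[L-5]}$ each have full row rank, and that a real pair $(A',\rho')$ with $\rho'\in\cP_{2L}$ has the same $M_{L-6},\dots,M_L$ as $(A,\rho)$. Then for some $R\in\SO(3)$ and some choice of signs,
\[
\rho'=R\rho,\qquad A'_L=\pm RA_L,\qquad A'_{L-1}=\pm RA_{L-1}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
We have $\dim W_{L-5}\le\dim W_{L-6}=8L-20\le S$, so Lemma~\ref{lem:core} applies to generic $A$. After replacing $(A',\rho')$ by an equivalent pair, we have $\rho'=\rho$, $A'_L=A_L$ and $A'_{L-1}=A_{L-1}$. Lemma~\ref{lem:down} gives $A'_m=A_m$ for $m=L-2,\dots,1$ in turn. Now $F'-F$ is constant, and this constant is the difference of the means, which is zero.
\end{proof}

The flip is a consequence of in-plane uniformity. If $\mu$ is non-uniform in all three angles, the moments of the images before in-plane averaging rule it out.

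\begin{corollary}
\label{cor:raw}
In the setting of Theorem~\ref{thm:unique}, let $\mu$ be any pose distribution whose viewing distribution has expansion $\rho$, and suppose that $\E_\mu\Pi_2F\ne0$. Then the first two moments of~\eqref{eq:model} determine $F$ up to $\OO(3)$.
\end{corollary}

\begin{proof}
The averaged moments are functions of the original ones. By Theorem~\ref{thm:unique}, it remains to exclude a competitor $F'=2\bar F-F$ with some pose law $\mu'$.

Compare the entries $\E[\Pi_LF\,\Pi_{2-L}F^\top]$ of the two second moments. Since $A_{[L-2]}$ has full row rank, $\mu$ and $\mu'$ give the same integral to $\Pi_Lf\cdot\Pi_{2-L}h$ for all $f\in H_L$ and $h\in H_{L-2}$. By (F2) in Appendix~\ref{app:tech}, the vector $Y_{LL}\otimes Y_{L-2,2-L}$ has a nonzero component in each $H_p$ with $2\le p\le2L-2$. So these products span all the functions $\Pi_2u$ with $u$ of degree at most $L$. It follows that $\E_{\mu'}\Pi_2F'=-\E_{\mu'}\Pi_2F=-\E_\mu\Pi_2F$, and the first moments differ.
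\end{proof}

\subsection{An algorithm for band-limited viewing distributions}
\label{sec:low}
Viewing densities are commonly modeled by a few harmonics~\cite{sharon2020}. In that case $B_m(\rho)$ is block banded, and the band structure reveals the hidden basis.

\begin{theorem}
\label{thm:low}
Let $P\ge3$ be odd, $L\ge2P+2$ and $S\ge2(P+1)L$. There is an algorithm that, for generic $A$ and a generic density $\rho\in\cP_P$, takes $P$ and the first two moments and returns a pair equivalent to $(A,\rho)$. It uses $\mathrm{poly}(S,L)$ arithmetic operations and square roots.
\end{theorem}

\begin{proof}
After a rotation we may assume that $\rho_1=\alpha Y_{10}$ and that $Y_{21}$ has coefficient $\beta$ in $\rho_2$, with $\alpha,\beta>0$. We run Steps 1--3 for $\ell=L$ and for $\ell=L-1$. Put $k=\ell-P-1$ and $m_0=\ell-2P\ge1$, and consider only frequencies $m$ with the parity of $\ell$. Since $\dim W_{m_0}=(P+1)(2\ell+1-2P)\le S$, the matrix $A_{[m_0]}$ has full row rank.

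\paragraph{Step 1: Isolate the top degree.}
For $m\ge0$, the matrix $B_m(\rho)$ is positive definite on $W_m$, so
\begin{equation}
U_m:=\{u\in\R^S:M_mu=0\}=\ker A_{[m]} .
\label{eq:kernel}
\end{equation}
Thus $A_{[m_0]}U_{k+2}=W_{m_0}^k$. Compute
\[
U=\{u\in\R^S:\ u^\top M_mu'=0\ \text{ for all } u'\in U_{k+2}\text{ and } m_0\le|m|\le k\}.
\]
As $\ell-k>P$, the component of $Au$ in $H_\ell$ does not enter these equations. By Lemma~\ref{lem:up} with $q=P-1$, they say exactly that the other components of $A_{[m_0]}u$ vanish. Let the columns of $E$ be a basis of a complement of $U_{m_0}$ in $U$. Then $G:=A_\ell E$ is square and invertible, and the other blocks of $A_{[m_0]}E$ are zero.

\paragraph{Step 2: Separate the harmonics of $\rho$.}
Writing $\rho_0=1$, we have for $m_0\le|m|\le\ell$ that
\[
w_{\ell m}^{-1}E^\top M_mE=\sum_{p=0}^P\phi_{\ell\ell p}(m)\,G^\top T_\ell(\rho_p)G .
\]
There are $2(P+1)$ such values of $m$, and the polynomials have degrees $0,\dots,P$. Interpolation yields each matrix $G^\top T_\ell(\rho_p)G$. The term $p=0$ is $G^\top G$, so by a Cholesky factorization we can change $E$ to make $G$ orthogonal.

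\paragraph{Step 3: Synchronize the eigenvectors.}
By (F3) in Appendix~\ref{app:tech}, $G^\top T_\ell(\rho_1)G=\alpha c\,G^\top JG$ with a known real $c\ne0$. Its Frobenius norm gives $\alpha$, and hence its eigenvalues $\alpha ca$, $|a|\le\ell$, which are simple. Its unit eigenvectors are $v_a=z_aG^\top Y_{\ell a}$ with unknown phases $z_a$. Again by (F3),
\[
v_{a+1}^*\,G^\top T_\ell(\rho_2)G\,v_a=\beta\,t_a\,\bar z_{a+1}z_a ,
\]
where the numbers $t_a\neq0$ are known. This is a noiseless angular synchronization problem~\cite{singer2011} on a path, so we can rescale the $v_a$ until all $z_a$ equal one phase $z$. Then $\sum_aY_{\ell a}v_a^*=\bar zG$, which gives the real matrix $G$ up to sign.

From $M_\ell=w_{\ell\ell}A_\ell^\top T_\ell(\rho)A_\ell$ we obtain
\[
T_\ell(\rho)=w_{\ell\ell}^{-1}\,G(E^\top M_\ell E)G^\top,\qquad A_\ell=G(E^\top M_\ell E)^{-1}E^\top M_\ell .
\]

\paragraph{Step 4: March down.}
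We now know $\rho$, $\pm A_L$ and $\pm A_{L-1}$, and every choice of signs belongs to an equivalent pair. Lemma~\ref{lem:down} gives $A_{L-2},\dots,A_1$, and the mean gives $A_0$.
\end{proof}

\subsection{An algorithm for unrestricted viewing distributions}
\label{sec:general}
Without a band limit on $\rho$ there is no band structure. With more shells, however, the kernels~\eqref{eq:kernel} expose the low degrees, and those involve only the low harmonics of $\rho$.

\begin{theorem}
\label{thm:general}
Let $L\ge7$ and $S\ge(L+1)(L+2)/2$. There is an algorithm that, for generic $A$ and a viewing distribution with generic $\rho\in\cP_{2L}$, takes the first two moments and returns a pair equivalent to $(A,\rho)$. It finds a real solution of one polynomial system whose size is an absolute constant, and otherwise uses $\mathrm{poly}(S,L)$ arithmetic operations.
\end{theorem}

The fixed system costs a constant number of arithmetic operations and univariate root extractions~\cite{basu2006}. We do not claim that this constant is practical.

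\begin{proof}
Generically $A_{[1]}$ and $A_{[2]}$ have full row rank. We treat the two parities separately, disregard degree $0$ until the end, and put $U_m=\R^S$ for $m>L$. Let $m_\ell\in\{1,2\}$ have the parity of $\ell$. By~\eqref{eq:kernel}, $A_{[m_\ell]}$ maps $U_{\ell+2}$ onto $W_{m_\ell}^\ell$. We say that \emph{stage $\ell$} is complete when we know $\rho$ up to degree $2\ell$ and the restriction of $A_{[m_k]}$ to $U_{k+2}$ for $k\in\{\ell-1,\ell\}$.

Restrict $M_1,M_3,M_5,M_7$ to a complement of $U_1$ in $U_9$, which has dimension $36$. Restrict $M_2,M_4,M_6$ to a complement of $U_2$ in $U_8$, which has dimension $27$. This gives the equations~\eqref{eq:moments}, for $m\ge1$, of an instance with band limit $7$ in which $A_{[1]}$ and $A_{[2]}$ have full row rank. By Lemmas~\ref{lem:core} and~\ref{lem:down}, any real solution is correct up to a rotation and one sign per parity. So solving this system completes stage $7$ for a pair equivalent to $(A,\rho)$.

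Suppose that stage $\ell<L$ is complete. Take $u\in U_{\ell+3}$, and let $f=A_{[m_{\ell+1}]}u$, which has degree at most $\ell+1$. Every $h\in W_{m_{\ell+1}}^{\ell-1}$ is the image of a known $u'\in U_{\ell+1}$, so the values
\[
f^\top B_m(\rho)h=u^\top M_mu',\qquad m\ne0,\quad m\equiv\ell+1\pmod 2,
\]
are known. These linear equations in $f$ involve $\rho$ only up to degree $2\ell$, so their coefficients are known as well.

The solution is unique. By Lemma~\ref{lem:up} with $q=2$ and $k=\ell-1$, the difference $\delta$ of two solutions has degree at most $\ell-5$. Taking $h=\delta$ and $m=m_{\ell+1}$ then gives $\delta=0$, by positive definiteness. We thus learn $A_{[m_{\ell+1}]}$ on $U_{\ell+3}$.

The restriction of $M_{\ell+1}$ to $U_{\ell+3}$ now reveals $T_{\ell+1}(\rho)$, and hence $\rho$ up to degree $2\ell+2$. This completes stage $\ell+1$. After stage $L$, the mean gives $A_0$.
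\end{proof}

\subsection{Sample complexity and necessity of the assumptions}
\label{sec:limits}

\begin{corollary}
\label{cor:samples}
Fix an instance as in Theorem~\ref{thm:unique} and a bound $r\ge\|A\|$, and let $\sigma\ge1$ be known. If $n/\sigma^4\to\infty$, there is an estimator returning two structures such that the distance from one of them to the $\OO(3)$-orbit of $F$ tends to zero in probability.
\end{corollary}

\begin{proof}
After subtraction of the noise covariance, the empirical moments have error of order $\sigma^2/\sqrt n$. Minimize the distance to them over the compact set of pairs with $\|A'\|\le r$ and $\rho'$ coming from a distribution. By continuity and Theorem~\ref{thm:unique}, the minimizer approaches the equivalence class of $(A,\rho)$. Return it and its flip.
\end{proof}

The exponent four cannot be lowered. A large affine space of structures has the same mean, and mixtures whose moments agree below order $d$ cannot be distinguished with $o(\sigma^{2d})$ samples~\cite{abbe2018,bandeira2023}. For the same reason, order $\sigma^6$ images remain necessary in the following two situations.

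\begin{proposition}
\label{prop:no}
Let $L\ge7$, fix $\nu$, and let $A$ be generic. Infinitely many inequivalent structures share the first two moments of $A$ under $\nu$ if (a) $S\le L+1$, or (b) $\nu$ has an antipodally symmetric density.
\end{proposition}

\begin{proof}
(a) The data consist of $S+S(S+1)/2+LS^2$ real numbers, while $A$ has $S(L+1)^2$ entries. For $1\le S\le L+1$ the difference exceeds $3$, so a generic fiber is not a finite union of $\OO(3)$-orbits.

(b) Only even harmonics of $\rho$ are nonzero, so $B_1=B_{-1}$ by Lemma~\ref{lem:blocks}, and this matrix is real. It is positive definite on $W_1$ because $\nu$ has a density. The block $A_1$ affects only $M_{\pm1}$. By~\eqref{eq:square} below, it does so only through $Z^\top B^{00}Z$, where $Z=A_1+C_1A_{[3]}$ is real and generically nonzero. Replacing $Z$ by $OZ$, for any real $O$ with $O^\top B^{00}O=B^{00}$, gives a continuum of values of $A_1$ with the other blocks unchanged. Each equivalence class contains only finitely many of them, because a generic $A_2$ has finite stabilizer in $\SO(3)$.
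\end{proof}

\section{Conclusion and open problems}
\label{sec:conclusion}
A generic viewing distribution, although unknown, lowers the moment order of cryo-EM from three to two, apart from one sign. A single dataset suffices, with a number of shells proportional to the band limit. Non-uniformity alone is not enough: when the in-plane angle is uniform, opposite views must have different densities.

Several questions remain. The exact shell threshold lies between $L+2$ and $8L$. For unrestricted distributions we have uniqueness with $8L$ shells but an efficient algorithm only with about $L^2/2$, and we do not know whether this gap is inherent. Finally, the constant in the $\sigma^4$ sample bound depends on the instance. Making it polynomial in $L$ for random or smoothed structures would require control of the errors that accumulate while marching.

\appendix

\section{Important technical ingredients}
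\label{app:tech}

\subsection{Facts on Wigner symbols}
We use the following classical facts; see~\cite{varshalovich1988}.

\begin{enumerate}
\item[(F1)] The space $H_\ell\otimes H_k$ contains one copy of $H_p$ if $|\ell-k|\le p\le\ell+k$, and none otherwise. The unit invariant tensor in the triple product has the Wigner $3j$ symbols as its coordinates. For $a+b+c=0$ they are given by Racah's formula
\begin{multline*}
\tj{\ell}{k}{p}{a}{b}{c}=\kappa\sqrt{(\ell+a)!(\ell-a)!(k+b)!(k-b)!}\\
\times\sum_t\frac{(-1)^t}{t!\,(\ell+k-p-t)!\,(\ell-a-t)!\,(k+b-t)!\,(p-k+a+t)!\,(p-\ell-b+t)!},
\end{multline*}
where $\kappa\ne0$ depends only on $\ell,k,p,c$. They vanish if $a+b+c\neq0$.
\item[(F2)] A symbol with admissible degrees and weights is nonzero if one of its weights is extreme, such as $a=\pm\ell$ or $c=\pm p$. Up to the symmetries of the symbol, the sum then has a single term.
\item[(F3)] Let $J_+$ be the raising operator and $k\ge1$. The equivariant embeddings of $H_1$ and $H_2$ into the matrices on $H_k$ send $Y_{10}$ and $Y_{21}$ to nonzero multiples of $J$ and $JJ_++J_+J$. Thus $T_k(Y_{10})=cJ$ with $c\ne0$, and $c$ is real because this matrix is Hermitian. Also $T_k(Y_{21})Y_{ka}=t_aY_{k,a+1}$, where $t_a\propto(2a+1)\sqrt{(k-a)(k+a+1)}$ is nonzero for $-k\le a<k$. In general, the image of $Y_{pb}$ under an equivariant map shifts weights by $b$.
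\item[(F4)] The space $H_\ell\otimes\C$ can be identified with the binary forms of degree $2\ell$, with $Y_{\ell a}\propto x^{\ell+a}y^{\ell-a}$. Up to a nonzero factor, the equivariant map $H_p\otimes H_k\to H_{p+k-1}$ is then the Jacobian $(u,v)\mapsto u_xv_y-u_yv_x$.
\end{enumerate}

\subsection{Three levels detect every high harmonic}
The polynomials $\phi_{kkp}$ are the discrete Chebyshev polynomials, as shown in the proof of Lemma~\ref{lem:blocks}. With $N=2k$, $\lambda=p(p+1)$ and falling factorials $x^{\underline s}$, their hypergeometric form~\cite[Section 9.5]{koekoek2010} is
\begin{equation}
\phi_{kkp}(k-j)=\sum_{s=0}^j\frac{(-1)^s}{(s!)^2}\,\frac{j^{\underline s}}{N^{\underline s}}\prod_{i=0}^{s-1}\big(\lambda-i(i+1)\big)=:r_j .
\label{eq:hahn}
\end{equation}

\begin{lemma}
\label{lem:quadratic}
Let $\ell\ge5$ and $3\le p\le2\ell$. There is $k\in\{\ell,\ell-1\}$ with $p\le2k$ such that $\phi_{kkp}$ agrees on $I_k$ with no polynomial of degree at most two.
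\end{lemma}

\begin{proof}
Suppose that $\phi_{kkp}$ agrees on $I_k$ with such a polynomial. Since $I_k=-I_k$, we may take the polynomial to have the parity of $p$. From~\eqref{eq:hahn},
\begin{align*}
\frac{N(r_2-1)}{2\lambda}&=-1+\frac{\lambda-2}{4(N-1)},\\
\frac{N(r_4-1)}{4\lambda}&=-1+\frac{3(\lambda-2)}{4(N-1)}-\frac{(\lambda-2)(\lambda-6)}{6(N-1)(N-2)}+\frac{(\lambda-2)(\lambda-6)(\lambda-12)}{96(N-1)(N-2)(N-3)}.
\end{align*}

If $p$ is odd, the polynomial is $m/k$, so $r_2=1-4/N$. As $\lambda\ne2$, this means $\lambda=4(N-1)$. That cannot hold for both $N=2\ell$ and $N=2\ell-2$, which settles $p\le2\ell-2$. For $N=2\ell$ and $p=N-1$ it would force $N=4$.

If $p$ is even, the polynomial is $1+c(k^2-m^2)$, so $(r_4-1)/(4(N-4))=(r_2-1)/(2(N-2))$. Clearing denominators and dividing by $\lambda-6\ne0$ gives
\[
D(N):=(\lambda-2)(\lambda-12)-16(N-3)(\lambda-2)+48(N-1)(N-3)=0 .
\]
Now take $N=2\ell\ge10$. If $D(N)=D(N-2)=0$, subtraction gives $\lambda-2=6(N-3)$, and then $D(N)=-12(N-3)(N-6)\ne0$. This settles $p\le2\ell-2$. For $p=N$ we have $D(N)=(N-1)(N-3)(N-4)(N-6)\ne0$.
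\end{proof}

\subsection{The stabilizer of the top harmonics}

\begin{lemma}
\label{lem:stab}
If an invertible real matrix $G$ on $H_L$ satisfies $G^\top T_L(H_{2L})G=T_L(H_{2L})$, then $G=cR$ with $c\in\R$ and $R\in\SO(3)$.
\end{lemma}

\begin{proof}
The complexification of $T_L(H_{2L})$ is the unique copy of $H_{2L}$ in $H_L\otimes H_L\otimes\C$. In the coordinates of (F4), it is spanned by the matrices $vv^\top$ with $v=(ax+by)^{2L}$. After a diagonal rescaling, it is the space of Hankel matrices, whose rank-one elements are exactly these $vv^\top$. Hence $G^\top$ preserves the rational normal curve $\{[v]\}$.

A projective automorphism preserving this curve is induced by a M\"obius transformation of its parameter. The curve is the orbit of the highest-weight line, which we identify with $\mathbb S^2$. Complex conjugation exchanges highest and lowest weights, so it acts on the curve as the antipodal map. Since $G$ is real, the M\"obius transformation commutes with the antipodal map and is therefore a rotation. So $G$ is a multiple of some $R\in\SO(3)$, and the multiple is real.
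\end{proof}

\section{Proof of main results}
\label{app:proofs}

\subsection{The block formula}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
On the equator $Y_{\ell m}(e_\theta)=\gamma_{\ell m}e^{im\theta}$. Here $\gamma_{\ell m}=0$ unless $|m|\le\ell$ and $\ell-m$ is even, in which case
\[
\gamma_{\ell m}=(-1)^{(\ell+m)/2}\,\frac{\sqrt{(2\ell+1)(\ell+m)!(\ell-m)!}}{2^\ell\,(\frac{\ell+m}2)!\,(\frac{\ell-m}2)!}.
\]
For $f\in H_\ell$ we get $\Pi_mf(R)=\gamma_{\ell m}(R^{-1}f)_m$, where the subscript denotes the coefficient of $Y_{\ell m}$. This proves the first assertion.

Likewise $\tau(Re_z)=\sqrt{2p+1}\,(R^{-1}\tau)_0$. Averaging over $R$ projects $f\otimes h\otimes\tau$ onto the invariant tensor. So for $f\in H_\ell$ and $h\in H_k$,
\[
f^\top B_m(\tau)h=\gamma_{\ell m}\gamma_{k,-m}\tj{\ell}{k}{p}{m}{-m}{0}\,\iota(f,h,\tau),
\]
where $\iota$ is an invariant trilinear form that does not depend on $m$, and is nonzero in the stated range of $p$.

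Put $d=\ell-k$ and substitute $s=k-m-t$ in Racah's formula. For all integers $|m|\le k$, and up to a nonzero factor independent of $m$,
\begin{gather*}
(-1)^m\tj{\ell}{k}{p}{m}{-m}{0}=\sqrt{\frac{(\ell+m)!(\ell-m)!}{(k+m)!(k-m)!}}\;Q(m),\\
Q(m)=\sum_{s=0}^{p-d}\frac{(-1)^s(k-m)^{\underline s}\,(k+m)^{\underline{p-d-s}}}{s!\,(d+s)!\,(p-s)!\,(p-d-s)!}.
\end{gather*}
Every summand has degree $p-d$ and a positive leading coefficient, so $\deg Q=p-d$. The substitution $s\mapsto p-d-s$ shows that $Q(-m)=(-1)^pQ(m)$. At $m=k$ only $s=0$ contributes, so $Q(k)\ne0$.

For $m\equiv k\pmod 2$, the square root times $\gamma_{\ell m}/\gamma_{km}$ is a nonzero constant times $\prod_{i=1}^{d/2}((k+2i-1)^2-m^2)$, and $\gamma_{k,-m}=(-1)^k\gamma_{km}$. The formula follows with $w_{km}=\gamma_{km}^2/(2k+1)$ and
\[
\phi_{\ell kp}(m)\propto Q(m)\prod_{i=1}^{d/2}\big((k+2i-1)^2-m^2\big).
\]

Schur orthogonality gives $T_k(1)=I$. The identity $B_{-m}=B_m^\top$ gives the symmetry of $T_k(\tau)$, and (F1) gives bijectivity. For $d=0$, orthogonality of the $3j$ symbols shows that the $\phi_{kkp}$ are the orthogonal polynomials for the counting measure on $\{-k,\dots,k\}$. This justifies~\eqref{eq:hahn}.
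\end{proof}

\subsection{Propagation between degrees}

\begin{proof}[Proof of Lemma~\ref{lem:up}]
It suffices to prove injectivity over $\C$ for one complex $\rho$. Take
\[
\rho_\epsilon=1+\sum_{i=1}^{q/2}\epsilon^i\big(Y_{2i,2i}+Y_{2i+1,-2i-1}\big).
\]
By Lemma~\ref{lem:blocks}, the $(\ell,\ell')$ block of $B_m(\rho_\epsilon)$ is $O(\epsilon^{|\ell-\ell'|/2})$. Rescale the unknown as
\[
f=\sum_{\ell\le k}f_\ell+\sum_{i=1}^{q/2}\epsilon^{-i}f_{k+2i},\qquad f_\ell\in H_\ell\otimes\C .
\]
The linear system in $(f_\ell)$ has a limit as $\epsilon\to0$. If the limit has only the zero solution, so does the system for small $\epsilon\neq0$.

In the limit, the equations with $h\in H_\ell$ and $m=\ell<k$ give $f_\ell=0$. Those with $h\in H_k$ read
\[
f_k^\top+\sum_{i=1}^{q/2}f_{k+2i}^\top\Big[\phi_{k+2i,k,2i}(m)\,T_{k+2i,k}(Y_{2i,2i})+\phi_{k+2i,k,2i+1}(m)\,T_{k+2i,k}(Y_{2i+1,-2i-1})\Big]=0 .
\]
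This holds at the $q+2$ distinct points $m=\pm k,\dots,\pm(k-q)$. The polynomials have the distinct degrees $0,2,3,\dots,q+1$, so every term vanishes separately. In particular $f_k=0$.

By (F2), the first term in the bracket forces the coefficients of $f_{k+2i}$ with weights in $[-k-2i,\,k-2i]$ to vanish. The second does the same for weights in $[2i+1-k,\,k+2i]$. Since $k\ge2i$, these ranges cover all weights.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:down}]
Split $B_m(\rho)$ into blocks $B^{00},B^{01},B^{10},B^{11}$ according to $W_m=H_m\oplus W_{m+2}$, and let $C_m=(B^{00})^{-1}B^{01}$. Define $C_{-m}$ in the same way from $B_{-m}$. For real $\rho$ we have $C_{-m}=\overline{C_m}$.

We first show that, generically, $C_m-C_{-m}$ maps $H_{m+2}\otimes\C$ onto $H_m\otimes\C$. This condition and the invertibility of $B^{00}$ involve only degrees up to $2m+2$. Take the complex point $\rho=1+aY_{10}+\epsilon(Y_{22}+Y_{32})$, and write $\zeta J=T_m(aY_{10})$. After division by $w_{mm}$, the relevant blocks of $B_{\pm m}$ are
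\[
B^{00}=I\pm\zeta J+O(\epsilon),\qquad B^{01}\big|_{H_{m+2}}=\epsilon(K_2\pm K_3),
\]
where $K_p$ is the image of $Y_{p2}$ under a nonzero equivariant map. Therefore, on $H_{m+2}$,
\[
C_m-C_{-m}=2\epsilon\,(I-\zeta^2J^2)^{-1}(K_3-\zeta JK_2)+O(\epsilon^2).
\]
Both $K_2$ and $K_3$ send $Y_{m+2,b-2}$ to a multiple of $Y_{mb}$. For $K_2$ the multiple is nonzero for all $|b|\le m$, by (F2). For $K_3$ it is nonzero at $b=0$, by (F4), because the Jacobian of $x^5y$ and $x^my^m$ is $4m\,x^{m+4}y^m\ne0$. So $K_3-\zeta JK_2$ is onto for all but finitely many $\zeta$, and the claim follows on taking $\epsilon$ small.

Now let $\rho$ be real and generic, so that $\operatorname{Im}C_m$ has full row rank. Completing the square gives
\begin{equation}
M_m-A_{[m+2]}^\top\big(B^{11}-B^{10}C_m\big)A_{[m+2]}=Z^*B^{00}Z,\qquad Z=A_m+C_mA_{[m+2]} .
\label{eq:square}
\end{equation}
The left side is known, and so is $\operatorname{Im}Z=(\operatorname{Im}C_m)A_{[m+2]}$. Moreover
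\[
\begin{pmatrix}\operatorname{Re}Z\\ \operatorname{Im}Z\end{pmatrix}
=\begin{pmatrix}I&\operatorname{Re}C_m\\0&\operatorname{Im}C_m\end{pmatrix}A_{[m]} .
\]
The first factor has full row rank $4m+2$. Under either assumption on $A$, so does the product.

It follows that $Z$ has rank $2m+1$, and that its complex row space contains no nonzero real vector. This row space equals that of the known matrix in~\eqref{eq:square}. Each row of $Z$ is therefore the unique vector of a known subspace with a prescribed imaginary part, and it is found by solving a linear system.

Any competing real block gives a matrix $Z'$ with $2m+1$ rows, the same imaginary part and the same value of~\eqref{eq:square}. Its row space contains that of $Z$ and so equals it. Hence $Z'=Z$.
\end{proof}

\subsection{Local and global uniqueness}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
The off-diagonal blocks of $B_m(1)$ vanish. Hence $\Sigma_m^k(1)=I$, and the derivative of $\Sigma_m^k$ at $1$ in the direction $\tau=\sum_p\tau_p$ is $\sum_{p\le2k}\phi_{kkp}(m)T_k(\tau_p)$. In both parts we use the complex point $\rho_\epsilon=1+\epsilon(\eta_1+\eta_2)$, with $\eta_1=Y_{10}$ and $\eta_2=Y_{21}$.

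(a) The kernel of $d\Phi$ always contains the three-dimensional tangent space of the orbit, and its dimension does not depend on the $G_k$. By the constant rank theorem, it suffices to show that this dimension is generically three. At $G_k=I$, the kernel consists of the triples $(\tau,X_\ell,X_{\ell-1})$ with $\tau\in\bigoplus_{p=1}^{2\ell}H_p$ and
\[
d\Sigma_m^k(\rho)[\tau]+X_k^\top\Sigma_m^k(\rho)+\Sigma_m^k(\rho)X_k=0,\qquad k\in\{\ell,\ell-1\},\ m\in I_k .
\]
We bound the dimension of its complex solutions at $\rho=\rho_\epsilon$. Replace $\tau$ by $\epsilon\tau$, write $X_k=K_k+\epsilon V_k$ with $K_k^\top=-K_k$ and $V_k^\top=V_k$, and divide by $\epsilon$. As $\epsilon\to0$ the system tends to
\begin{equation}
\sum_{p=1}^{2k}\phi_{kkp}(m)T_k(\tau_p)+2V_k+\sum_{p=1}^2\phi_{kkp}(m)\,[T_k(\eta_p),K_k]=0 .
\label{eq:limit}
\end{equation}
Kernel dimension is upper semicontinuous, so it is enough to show that the solutions of~\eqref{eq:limit} form a space of dimension at most three.

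Fix $p\ge3$, take $k$ from Lemma~\ref{lem:quadratic}, and project~\eqref{eq:limit} onto $T_k(H_p\otimes\C)$. All terms except $\phi_{kkp}(m)T_k(\tau_p)$ have degree at most two in $m$, so $\tau_p=0$. What remains of~\eqref{eq:limit} is a polynomial of degree at most two that vanishes on $I_k$. Therefore, for both values of $k$,
\[
V_k=0,\qquad[T_k(\eta_1),K_k]=-T_k(\tau_1),\qquad[T_k(\eta_2),K_k]=-T_k(\tau_2).
\]

A commutator with $J$ has zero diagonal in the weight basis. By (F3), $\tau_1$ thus lies in the two-dimensional span of $Y_{1,\pm1}$. Consider the solutions with $\tau_1=0$. Then $K_k$ commutes with $J$, so $K_kY_{ka}=x_aY_{ka}$, and $x_0=0$ by skew-symmetry. The commutator $[T_k(\eta_2),K_k]$ raises weights by one, so $\tau_2=c'Y_{21}$ for a scalar $c'$. Since all $t_a$ in (F3) are nonzero, $x_{a+1}-x_a=c'$, and hence $K_k=c'J$ for both $k$. These solutions form a space of dimension at most one, and the total dimension is at most three.

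(b) The hypothesis implies that $G_k$ commutes with $\Sigma_k^k(\rho)^{-1}\Sigma_m^k(\rho)$ for all $m\in I_k$. At $\rho_\epsilon$ this matrix equals
\[
I+\epsilon\sum_{p=1}^2\big(\phi_{kkp}(m)-1\big)T_k(\eta_p)+O(\epsilon^2).
\]
The first-order terms for $m=-k$ and $m=k-2$ span $T_k(\eta_1)$ and $T_k(\eta_2)$. By (F3), only scalars commute with both. By semicontinuity, the commutant is one-dimensional for small $\epsilon\neq0$, and hence for generic $\rho$. So $G_k$ is a scalar, and its square is one.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
Let $\cG$ be the group of invertible real maps $G$ of $W_{L-6}\oplus W_{L-5}$ with $GH_\ell\subseteq H_\ell\oplus H_{\ell-2}\oplus\cdots$ for every $\ell$. Write $G_\ell$ for the diagonal blocks of $G$.

For $L-6\le m\le L$, the matrix $M_m$ has rank $\dim W_m$. So $A'_{[m]}$ also has full row rank, and it has the same kernel as $A_{[m]}$. Consequently $A'=GA$ in degrees $L-6,\dots,L$ for some $G\in\cG$, and
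\begin{equation}
G^\top B_m(\rho')G=B_m(\rho),\qquad L-6\le m\le L .
\label{eq:congruence}
\end{equation}
We show that for generic $\rho$, every solution of~\eqref{eq:congruence} has $\rho'=R\rho$ and $G_L,G_{L-1}\in\{\pm R\}$ for some rotation $R$.

Write $\rho=\rho_-+\tau$ with $\rho_-\in\cP_{2L-2}$ and $\tau\in\mathcal H:=H_{2L-1}\oplus H_{2L}$. Let $\Psi(\rho_-,G)$ be the list of the matrices $G^\top B_m(\rho)G$, $L-6\le m\le L$, with their $(L,L)$ blocks deleted. It does not depend on $\tau$, by Lemma~\ref{lem:blocks} and because $G$ does not raise degrees. It is constant on the three-dimensional orbits $(R\rho_-,RG)$.

Let $\Omega\subset\cP_{2L-2}$ be the set on which $B_m$ is invertible on $W_m^\ell$ for all $\ell\le L-1$, and on which the rank conditions used for the following hold: Lemma~\ref{lem:rigid} with $\ell=L-1$, Lemma~\ref{lem:up} with $q=2$ and $k=L-2$, and Lemma~\ref{lem:down}. These conditions involve only $\rho_-$ and are invariant under rotations. The complement $\Omega^c$ lies in a proper algebraic set.

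\paragraph{Step 1: Each fiber of $\Psi$ meets $\Omega\times\cG$ in finitely many orbits.}
Because $G$ is block triangular, the Schur complement on $H_k$ of the restriction of $G^\top B_mG$ to $W_m^k$ is $w_{km}G_k^\top\Sigma_m^kG_k$. So $\Psi(\rho_-,G)$ determines $\Phi(\rho_-,G_{L-1},G_{L-2})$. In the part of a fiber of $\Phi$ that lies over $\Omega$, each orbit is compact, and it is open by Lemma~\ref{lem:rigid}(a). This set is semialgebraic, so it contains finitely many orbits.

It remains to see that $(\rho_-,G_{L-1},G_{L-2})$ and the value of $\Psi$ determine $G$. Apply Lemma~\ref{lem:down} with band limit $L-1$, with the restriction of $G$ to degrees at most $L-1$ in the role of $A$, for $m=L-3,\dots,L-6\ge1$. This determines that restriction. For $f\in H_L$, the values $(Gf)^\top B_mh$ are then known for all $h\in W_{L-6}^{L-2}$. They determine the components of $Gf$ in $W_{L-4}$ by Lemma~\ref{lem:up}. They also determine its component in $H_{L-6}$, since $B_{L-6}$ is invertible on that space.

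\paragraph{Step 2: Competitors of a generic point lie in $\Omega$.}
Let $D=\dim(\cP_{2L-2}\times\cG)$. The set $\Omega^c\times\cG$ has dimension at most $D-1$ and is a union of three-dimensional orbits, on each of which $\Psi$ is constant. Its image therefore has dimension at most $D-4$. By Step 1, the preimage of this image in $\Omega\times\cG$ has dimension at most $D-1$.

That preimage is invariant under right multiplication by $\cG$, because $\Psi(\rho_-,GG')$ is a function of $\Psi(\rho_-,G)$ and $G'$. So it has the form $\mathcal Z\times\cG$ with $\mathcal Z$ of measure zero. For $\rho_-\in\Omega\setminus\mathcal Z$, the whole fiber through $(\rho_-,I)$ lies in $\Omega\times\cG$ and is a finite union of orbits.

\paragraph{Step 3: The top harmonics eliminate the false orbits.}
Fix such a $\rho_-$, and choose representatives $(\rho_-^{(i)},G^{(i)})$ of these orbits. They do not depend on $\tau$. After a rotation, any solution of~\eqref{eq:congruence} has the form $(\rho_-^{(i)}+\tau',G^{(i)})$ with $\tau'\in\mathcal H$. The equation for $m=L$ then reads
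\[
(G_L^{(i)})^\top\,T_L(\rho_-^{(i)}+\tau')\,G_L^{(i)}=T_L(\rho_-+\tau).
\]
For each $i$, the vectors $\tau$ for which this has a solution $\tau'$ form an affine subspace of $\mathcal H$, possibly empty. We discard the subspaces that are proper, which removes a set of measure zero.

For any remaining $\tau$, a solution can come only from an index $i$ whose subspace is all of $\mathcal H$. Comparing dimensions gives $(G_L^{(i)})^\top T_L(\mathcal H)G_L^{(i)}=T_L(\mathcal H)$. The symmetric matrices in $T_L(\mathcal H)$ are exactly $T_L(H_{2L})$, so by Lemma~\ref{lem:stab} the matrix $G_L^{(i)}$ is a real multiple of a rotation.

After a further rotation, the solution has $G_L=cI$ and $c^2T_L(\rho')=T_L(\rho)$. Since $T_L$ is injective and both functions have constant term $1$, we get $c=\pm1$ and $\rho'=\rho$. Lemma~\ref{lem:rigid}(b) then gives $G_{L-1}=\pm I$.

By Fubini's theorem, the set of $\rho$ for which the conclusion fails has measure zero. It is semialgebraic, so it lies in a proper algebraic subset.
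\end{proof}

\begin{thebibliography}{99}

\bibitem{abbe2019} E.~Abbe, T.~Bendory, W.~Leeb, J.~M. Pereira, N.~Sharon, and A.~Singer. Multireference alignment is easier with an aperiodic translation distribution. \emph{IEEE Transactions on Information Theory}, 65(6):3565--3584, 2019.

\bibitem{abbe2018} E.~Abbe, J.~M. Pereira, and A.~Singer. Estimation in the group action channel. In \emph{IEEE International Symposium on Information Theory}, 2018.

\bibitem{balanov2026} A.~Balanov, T.~Bendory, D.~Edidin, J.~Katz, S.~Kreymer, and N.~Sharon. Provable method of moments for cryo-EM. arXiv:2610.17892, 2026.

\bibitem{bandeira2023} A.~S. Bandeira, B.~Blum-Smith, J.~Kileel, J.~Niles-Weed, A.~Perry, and A.~S. Wein. Estimation under group actions: recovering orbits from invariants. \emph{Applied and Computational Harmonic Analysis}, 66:236--319, 2023.

\bibitem{basu2006} S.~Basu, R.~Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.

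\bibitem{bendory2018} T.~Bendory, N.~Boumal, C.~Ma, Z.~Zhao, and A.~Singer. Bispectrum inversion with application to multireference alignment. \emph{IEEE Transactions on Signal Processing}, 66(4):1037--1050, 2018.

\bibitem{bendory2026} T.~Bendory, D.~Edidin, J.~Katz, S.~Kreymer, and N.~Sharon. Provable orbit recovery over SO(3) from the non-uniform second moment. arXiv:2602.20590, 2026.

\bibitem{fan2024} Z.~Fan, R.~R. Lederman, Y.~Sun, T.~Wang, and S.~Xu. Maximum likelihood for high-noise group orbit estimation and single-particle cryo-EM. \emph{Annals of Statistics}, 52(1), 2024.

\bibitem{hoskins2024} J.~Hoskins, Y.~Khoo, O.~Mickelin, A.~Singer, and Y.~Wang. Subspace method of moments for ab initio 3-D single-particle cryo-EM reconstruction. Preprint, 2024.

\bibitem{kam1980} Z.~Kam. The reconstruction of structure from electron micrographs of randomly oriented particles. \emph{Journal of Theoretical Biology}, 82(1):15--39, 1980.

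\bibitem{kileel2025} J.~Kileel, O.~Mickelin, A.~Singer, and S.~Xu. Two datasets are better than one: method of double moments for 3D reconstruction in cryo-EM. Preprint, 2025.

\bibitem{koekoek2010} R.~Koekoek, P.~A. Lesky, and R.~F. Swarttouw. \emph{Hypergeometric Orthogonal Polynomials and Their $q$-Analogues}. Springer, 2010.

\bibitem{liu2021} A.~Liu and A.~Moitra. Algorithms from invariants: smoothed analysis of orbit recovery over SO(3). arXiv:2106.02680, 2021.

\bibitem{moitra2019} A.~Moitra and A.~S. Wein. Spectral methods from tensor networks. In \emph{ACM Symposium on Theory of Computing}, 2019.

\bibitem{sharon2020} N.~Sharon, J.~Kileel, Y.~Khoo, B.~Landa, and A.~Singer. Method of moments for 3D single particle ab initio modeling with non-uniform distribution of viewing angles. \emph{Inverse Problems}, 36(4):044003, 2020.

\bibitem{singer2011} A.~Singer. Angular synchronization by eigenvectors and semidefinite programming. \emph{Applied and Computational Harmonic Analysis}, 30(1):20--36, 2011.

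\bibitem{varshalovich1988} D.~A. Varshalovich, A.~N. Moskalev, and V.~K. Khersonskii. \emph{Quantum Theory of Angular Momentum}. World Scientific, 1988.

\end{thebibliography}

\end{document}
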